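# Nonparametric Regression with Response Missing at Random: The Sharp Minimax Constant When the Scale Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression with normal errors, a response missing at random, and a scale that depends on auxiliary covariates. The design density, availability likelihood and scale range over an arbitrary class of functions that are bounded above and away from zero and are uniformly $L_1$-continuous in the predictor of interest. No smoothness in the auxiliary covariates is assumed, and their number may grow with the sample size $n$. For Sobolev smoothness $\alpha>1/2$, the minimax MISE is bounded below by Pinsker's formula with a least favorable predictive Fisher information. If the probabilities of missing are comparable across the class, an estimator adaptive to smoothness attains this formula with the information evaluated at $n-o(n)$ observations. The previously known constant, which corresponds to known nuisance functions, is attained when the scales have metric entropy $o(n)$. For Lipschitz scales of $D$ covariates in the maximum norm, it is uniformly attainable exactly when $\ln D=o(n)$. In two examples a strictly larger sharp constant is computed explicitly.

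**Key Words:** Adaptation, Curse of multidimensionality, Fisher information, Heteroscedasticity, MAR, Sharp minimaxity

## 1. Introduction

Consider estimation of a univariate regression function $m$ on $[0,1]$ in the model

$$Y=m(X)+\sigma(X,\mathbf Z)\epsilon, \tag{1}$$

where $\mathbf Z$ is a vector of $D$ auxiliary covariates. The risk is $\mathrm{MISE}=\mathbb E\int_0^1(\hat m-m)^2$. If the scale $\sigma$ depends only on $X$, the sharp constant of Pinsker (1980) can be reached without estimating it (Efromovich and Pinsker, 1996). Efromovich (2013) showed that this is no longer so once $\sigma$ depends on $\mathbf Z$.

Jiang and Efromovich (2020) added a response missing at random (MAR). One observes $n$ independent copies of $(X,\mathbf Z,AY,A)$, where $\mathbb P(A=1|X,\mathbf Z,Y)=w(X,\mathbf Z)$. Let $f$ be the design density and let $\eta=(f,w,\sigma)$. Their main theorem concerns a *dealer*, who knows $\eta$. Over Sobolev classes with parameters $(\alpha,Q)$, the dealer's minimax MISE is asymptotically $P(\alpha,Q)(d(\eta)/n)^\gamma$, where $\gamma=2\alpha/(2\alpha+1)$,

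$$P(\alpha,Q)=\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{\gamma}[Q(2\alpha+1)]^{1-\gamma},\qquad d(\eta)=\int_0^1\frac{dx}{\mathcal I_\eta(x)},\qquad \mathcal I_\eta(x)=\int fw\sigma^{-2}\,d\mathbf z. \tag{2}$$

They also show that a *statistician*, who does not know $\eta$, can match the dealer if $D$ and $\sigma$ are fixed and $f,w$ are analytic or have Sobolev smoothness $D+1$.

These adaptive results rest on a consistent estimate of the scale. The recent pointwise theory of Young, Shah and Samworth (2026) likewise needs a consistent estimate of the conditional score. For a Euclidean parameter, Klaassen (1987) showed that consistency of this kind is necessary for efficiency. With many covariates it may be out of reach. At the opposite extreme is the common mean problem of Neyman and Scott (1948), in which unrelated variances can be treated as draws from a mixing distribution; see Bickel and Klaassen (1986) and Han, Shetty and Shkrob (2026). We know of no sharp MISE theory that covers both extremes and the cases between them.

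This paper gives such a theory for normal errors. Theorem 2.1 replaces the single known $\eta$ by a class $\mathcal H$, and replaces $d(\eta)$ by a coefficient that measures how well the scale of a new observation can be predicted. A class with one member gives back the theorem of Jiang and Efromovich. For larger classes the new lower bound can be strictly higher than theirs, and it is attained up to a change of $o(n)$ in the sample size.

Several ingredients are borrowed:

- Blockwise shrinkage is due to Efromovich and Pinsker (1984), and least favorable Fisher information to Huber (1964).
- The lower bound uses the van Trees method of Gill and Levit (1995).
- The estimator uses score matching (Cox, 1985; Hyvärinen, 2005) and sample splitting (Schick, 1986).
- The reduction to bins follows ideas of Brown and Low (1996) and Cai and Zhou (2009).

The main new step is Lemma A.3. It converts an average guarantee for a Bayes score into a high-probability guarantee for every member of the class.

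Section 2 contains the asymptotic theory, Section 3 the examples, and Section 4 concluding remarks. Proofs are in the Appendix. Throughout, $\|\cdot\|$ is the $L_2$ or Euclidean norm, and $C$ denotes positive constants that do not depend on $n$, $D$ or the class $\mathcal H$.

## 2. Asymptotic Theory

Let $\varphi_0=1$ and $\varphi_j(x)=2^{1/2}\cos(\pi jx)$. Fix $\alpha>1/2$, $Q>0$ and a pivot $m_0\in L_2$ with coefficients $\theta_{0j}$. We use the function classes of Efromovich (2013),

$$\mathcal F=\Big\{\sum_{j<M_n}\theta_{0j}\varphi_j+\sum_{j\ge M_n}\theta_j\varphi_j:\ \sum_{j\ge M_n}[1+(\pi j)^{2\alpha}]\theta_j^2\le Q,\ \ \sup_x\Big|\sum_{j\ge M_n}\theta_j\varphi_j(x)\Big|<\rho_n\Big\},$$

with $M_n\le n^{1/(2\alpha+1)}/\ln^2n$ and $\rho_n\ge n^{-\alpha/(2\alpha+1)}\ln n$. The choice $M_n=0$, $\rho_n=\infty$ gives the Sobolev ellipsoid.

The covariate $\mathbf Z$ takes values in an arbitrary probability space $(\mathcal Z,\mu)$, and $f$ is a density with respect to $dx\,\mu(d\mathbf z)$. In (2), $d\mathbf z$ now means $\mu(d\mathbf z)$. The space and the class $\mathcal H=\mathcal H_n$ of measurable triples $\eta$ may change with $n$.

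**Assumption 2.1.** *The error $\epsilon$ is standard normal and independent of $(X,\mathbf Z,A)$.*

**Assumption 2.2.** *For a known $c\in(0,1)$, every member of $\mathcal H$ satisfies $c\le f\le1/c$, $c\le w\le1$ and $c\le\sigma\le1/c$.*

For an integer $K$, divide $[0,1]$ into $K$ equal intervals, and let $[x]$ be the one containing $x$. A bar denotes the average over $[x]$. Put

$$\Delta_\eta(x)=K\int_{[x]}\int|\eta(x,\mathbf z)-\eta(x',\mathbf z)|\,\mu(d\mathbf z)\,dx',$$

where $|\cdot|$ adds the absolute differences of the three components.

**Assumption 2.3.** *There is a sequence $\omega(K)\to0$ such that $\int_0^1\Delta_\eta\le\omega(K)$ for all $K$, $n$ and $\eta\in\mathcal H_n$.*

**Assumption 2.4.** *Any two members of $\mathcal H$ satisfy $1-w\ge c(1-w')$.*

Assumption 2.3 concerns only the predictor $X$, and any single bounded measurable triple satisfies it. Assumption 2.4 holds if $w$ is known, and also if $w\le1-c$ throughout the class.

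Let $q_\sigma$ be the $N(0,\sigma^2)$ density, and write $\xi=\sigma(X,\mathbf Z)\epsilon$ for the noise. On complete cases, $(X,\mathbf Z,\xi)$ has sub-density

$$p_\eta(x,\mathbf z,y)=f(x,\mathbf z)\,w(x,\mathbf z)\,q_{\sigma(x,\mathbf z)}(y).$$

For a finitely supported distribution $\Gamma$ on $\mathcal H$, define

$$p_\Gamma=\sum_\eta\Gamma(\eta)p_\eta,\qquad \psi_\Gamma=-\partial_y\ln p_\Gamma,\qquad \mathcal I_\Gamma(x)=\iint\psi_\Gamma^2\,p_\Gamma\,dy\,\mu(d\mathbf z).$$

A *noise sample* consists of independent copies of $(X,\mathbf Z,A\xi,A)$. Draw $\eta$ from a finitely supported prior $\Pi$, and let $\Pi_k$ be the posterior given a noise sample of size $k$. The *predictive information* and the *coefficient of difficulty of the class* are

$$\mathcal I_{\Pi,k}(x)=\mathbb E\,\mathcal I_{\Pi_k}(x),\qquad d_k(\mathcal H)=\sup_\Pi\int_0^1\frac{dx}{\mathcal I_{\Pi,k}(x)}. \tag{3}$$

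Let $R_n(\mathcal H)=\inf_{\hat m}\sup_{\eta\in\mathcal H}\sup_{m\in\mathcal F}\mathrm{MISE}$, where $\hat m$ may use $\mathcal H$ and $\mathcal F$.

**Theorem 2.1.** *Let $\alpha>1/2$ and let Assumptions 2.1–2.3 hold. Then*

$$R_n(\mathcal H)\ge P(\alpha,Q)\big(d_n(\mathcal H)/n\big)^\gamma(1+o(1)). \tag{4}$$

*Suppose that Assumption 2.4 also holds. Then there are integers $k_n=n-o(n)$, depending only on $c$, and an estimator $\hat m$, depending on $\mathcal H$ and $c$ but not on $\mathcal F$, such that*

$$\sup_{\eta\in\mathcal H}\sup_{m\in\mathcal F}\mathrm{MISE}(\hat m,m)\le P(\alpha,Q)\big(d_{k_n}(\mathcal H)/n\big)^\gamma(1+o(1)). \tag{5}$$

*Both bounds are uniform over all $(\mathcal Z,\mu,\mathcal H)$ satisfying the assumptions with the same $c$ and $\omega$.*

Point-mass priors give $d_k(\mathcal H)\ge\sup_\eta d(\eta)$, with equality if $\mathcal H$ has one member. So the theorem contains the dealer's theorem, and extends it to $\alpha>1/2$ without Riemann integrability of $\mathcal I_\eta$.

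The coefficient $d_k(\mathcal H)$ is bounded and nonincreasing in $k$. By Helly's theorem, any sequence of classes has a subsequence along which $d_{\lfloor tn\rfloor}(\mathcal H_n)$ converges to a limit $d_*(t)$ for all $t>0$. Along this subsequence, (4) and (5) give the exact constant $P(\alpha,Q)d_*(t)^\gamma$ for sample size $\lfloor tn\rfloor$ at every continuity point $t$. This excludes at most countably many $t$. Proposition 3.1 shows that jumps do occur, and at a jump we obtain only the two bounds.

### 2.1 Unknown Nuisance Functions

A *score* is a measurable function $\psi(x,\mathbf z,y)$, odd and twice continuously differentiable in $y$, such that

$$|\psi|\le C_0|y|,\qquad|\psi'|\le C_0(1+y^2),\qquad|\psi''|\le C_0(1+|y|^3).$$

Primes denote derivatives in $y$. The constant $C_0=C_0(c)$ is large enough to admit every $\psi_\Gamma$ (see Section A.1) and the function $\psi^\circ=c^2y$. The estimator has one tuning integer $K\ge3$.

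**Step 1: cells.** Discard fewer than $K$ observations so that $K$ divides $n$, and split the sample into $K$ equal folds. Let $T$ be the largest multiple of $K$ not exceeding $n/(K\ln^2n)$, and put $\nu=n/(KT)$. Divide $[0,1]$ into $T$ equal bins. Cell $(t,i)$ consists of the complete cases of fold $i$ in bin $t$. Let $\bar Y_{ti}$ be its mean response, and let $r_l=Y_l-\bar Y_{ti}$ be its residuals.

**Step 2: a list.** For each $i$, apply a common *list rule* to the values $(X_l,\mathbf Z_l,A_l,A_l|r_l|)$ in the folds other than $i$ and $i+1$ (mod $K$). The rule may be randomized. It returns a list $\mathcal L_i$ of at most $e^{a_n}$ scores that includes $\psi^\circ$, where $a_n=o(n)$.

**Step 3: selection.** On each of the $K$ intervals, choose the $\psi\in\mathcal L_i$ that maximizes $\sum(2\psi'-\psi^2)(X_l,\mathbf Z_l,r_l)$. The sum runs over the complete cases of fold $i+1$ in that interval. On this interval let $\psi_i$ be $\bar\psi$, the $x$-average of the chosen score.

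**Step 4: correction.** Let $\mathrm{clip}_a$ denote truncation to $[-a,a]$. With sums over cell $(t,i)$, put

$$\hat Y_{ti}=\bar Y_{ti}+\mathrm{clip}_{K/\sqrt\nu}\left(\frac{\sum\psi_i(X_l,\mathbf Z_l,r_l)}{\max\{\sum\psi_i'(X_l,\mathbf Z_l,r_l),\ c^4\nu/8\}}\right),$$

and put $\hat Y_{ti}=0$ if the cell is empty. Let $\hat\theta_j$ be the cosine coefficients of the step function equal to $K^{-1}\sum_i\hat Y_{ti}$ on bin $t$.

**Step 5: shrinkage.** Put $\delta_n=1/\ln n$. The first block of frequencies is $\{0,\dots,\lceil\ln^9n\rceil-1\}$. Each later block starting at $j$ has length $\lceil\delta_nj\rceil$. Stop at the first starting point $j^*\ge\sqrt n$. With $\hat V=(n/j^*)\sum_{j^*\le j<2j^*}\hat\theta_j^2$, set

$$\hat m=\sum_B\Big(1-\frac{|B|(\hat V+4\delta_n)}{n\|\hat\theta_B\|^2}\Big)_+\sum_{j\in B}\hat\theta_j\varphi_j.$$

Finally, project $\hat m$ onto the $L_2$ ball of radius $n$, and average over any randomization.

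For (5), the list is sampled from the posteriors of finitely many least favorable priors (Section A.5).

### 2.2 When the Statistician Matches the Dealer

Say that an estimator *matches the dealer* if

$$\sup_{m\in\mathcal F}\mathrm{MISE}\le P(\alpha,Q)(d(\eta)/n)^\gamma(1+o(1))\quad\text{uniformly over }\eta\in\mathcal H_n.$$

Let $\mathcal N_n(\delta)$ be the $\delta$-covering number, in $L_1(dx\,d\mu)$, of the scales that occur in $\mathcal H_n$.

**Proposition 2.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) Suppose that $\ln\mathcal N_n(\delta)=o(n)$ for every $\delta>0$. Let $\Sigma_n$ be any $o(1)$-net of $[c,1/c]$-valued scales with $\ln|\Sigma_n|=o(n)$. The estimator with list $\{\psi^\circ\}\cup\{y\tilde\sigma^{-2}:\tilde\sigma\in\Sigma_n\}$ matches the dealer if $K\to\infty$ slowly enough. It uses only $c$ and $\Sigma_n$.*

*(ii) Suppose that the entropy condition in (i) fails and Assumption 2.4 holds. Then for some $\kappa>0$, no estimator matches the dealer over $\mathcal H_n$ at sample size $\lfloor\kappa n\rfloor$.*

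For fixed $D$, one may take $\Sigma_n$ to be the step functions on a slowly refined grid, with values on a slowly refined grid. A single estimator then matches the dealer for each measurable triple satisfying Assumption 2.2. With normal errors, analytic or Sobolev conditions on $f$ and $w$ are therefore unnecessary.

**Proposition 2.2.** *Let $\mu$ be Lebesgue measure on $[0,1]^D$, with $D=D_n$, and let Assumptions 2.1–2.3 hold. If all scales are 1-Lipschitz in $(x,\mathbf z)$ for the maximum norm and $\ln D=o(n)$, then an estimator matches the dealer. If $\ln D\ne o(n)$, no estimator matches the dealer over all such scales, even when $f\equiv w\equiv1$.*

## 3. Examples

In this section $\mu$ is Lebesgue measure, $f\equiv1$, $w=w(x)\in[c,1]$ is known, and the scale depends only on $\mathbf z$. Put $w_0=\int w$ and $d_w=\int1/w$.

Let $G$ be a nondegenerate distribution on $[c,1/c]$, and let $q_G=\int q_\sigma\,dG$. Draw $\sigma$ from $G$, and then draw $\xi_0,\xi_1,\dots$ independently from $q_\sigma$. Define

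$$J_r=\mathbb E\big\{\xi_0^2\,[\mathbb E(\sigma^{-2}|\xi_0,\dots,\xi_r)]^2\big\},\qquad J_\infty=\int\sigma^{-2}dG.$$

Here $J_0$ is the Fisher information for location of $q_G$. Also $J_r<J_\infty$ for finite $r$, because the posterior of $\sigma$ is never degenerate. In both examples the dealer's coefficient tends to $d_w/J_\infty$.

**Proposition 3.1 (one active covariate).** *Let Assumption 2.1 hold. Let $s$ be a fixed function that maps the uniform law on $[0,1]$ to $G$, and let $\mathcal H_n$ consist of the scales $s(z_j)$, $j\le D$. Suppose that $n^{-1}\ln D\to\beta\in[0,\infty]$, and put $\iota=\int\mathrm{KL}(q_\sigma,q_G)\,dG$. Then*

$$R_n(\mathcal H_n)\sim P(\alpha,Q)\Big(\frac{d_w}{nJ}\Big)^\gamma,\qquad J=\begin{cases}J_\infty,&\beta<w_0\iota,\\ J_0,&\beta>w_0\iota.\end{cases} \tag{6}$$

**Proposition 3.2 (many levels).** *Let Assumption 2.1 hold, let $D=1$, and let $G$ have finite support. Divide $[0,1]$ into $\ell_n\to\infty$ equal intervals. Let $\mathcal H_n$ consist of the scales that are constant on each interval, take values in the support of $G$, and take each value with frequency within $\ell_n^{-1/3}$ of its $G$-probability. If $w_0n/\ell_n\to\kappa\in[0,\infty)$, then the equivalence in (6) holds with*

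$$J=\sum_{r\ge0}e^{-\kappa}\frac{\kappa^r}{r!}J_r<J_\infty.$$

Missing responses act twice in these examples. They multiply the coefficient by $d_w$, as they do for the dealer. They also slow the learning of the scale, through $w_0$. Proposition 3.2 shows that even for $D=1$, the dealer cannot be matched uniformly over all bounded scales.

## 4. Conclusion and Future Work

Under Assumptions 2.1–2.4, the statistician's sharp constant is governed by the least favorable predictive information (3), whether or not the scale can be estimated. Three limitations remain.

1. We use normal errors in the upper bounds. The fixed-dimension adaptive results of Jiang and Efromovich (2020) need only four moments and allow an additive nuisance term, and we do not extend those features.
2. The general estimator is an existence result, and we make no claim about computing it.
3. The constant exactly at a jump, such as $\beta=w_0\iota$, is not determined.

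## Appendix: Proofs

We use the inequalities of Bernstein, Hoeffding, Efron–Stein and Fano as given in Boucheron, Lugosi and Massart (2013). Write $\tau_\eta=\sigma^{-2}$ and

$$N(d)=\Big[\frac{(\alpha+1)(2\alpha+1)Qn}{\alpha\pi^{2\alpha}d}\Big]^{1/(2\alpha+1)}.$$

For $N=N(d)$, direct calculation gives

$$P(\alpha,Q)(d/n)^\gamma=\frac{\alpha}{\alpha+1}\frac{dN}{n}=\frac{Q}{(\pi N)^{2\alpha}}+\frac{dN}{n}\int_0^1(1-u^\alpha)^2du. \tag{7}$$

### A.1 Scores and Information

We have $\psi_\Gamma=yg_\Gamma$, where $g_\Gamma$ is the mean of $\tau_\eta$ under weights proportional to $\Gamma(\eta)p_\eta$. Let $v$ and $v_3$ be the second and third central moments under these weights. Then $\psi_\Gamma'=g_\Gamma-y^2v$ and $\psi_\Gamma''=-3yv+y^3v_3$, so $\psi_\Gamma$ is a score.

For any score, integration by parts gives

$$S_\eta(\psi;x):=\iint(2\psi'-\psi^2)p_\eta\,dy\,d\mu=\iint(2\tau_\eta y\psi-\psi^2)p_\eta\,dy\,d\mu=\mathcal I_\eta(x)-\iint(\psi-\tau_\eta y)^2p_\eta\,dy\,d\mu. \tag{8}$$

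Consequently $\sum_\eta\Gamma(\eta)S_\eta(\psi;x)=\mathcal I_\Gamma(x)-\iint(\psi-\psi_\Gamma)^2p_\Gamma$. It follows that

$$\mathcal I_{\Pi,k}(x)=\max_{\hat\psi}\sum_\eta\Pi(\eta)\,\mathbb E_\eta S_\eta(\hat\psi;x). \tag{9}$$

The maximum is over scores that depend on a noise sample of size $k$, and $\hat\psi=\psi_{\Pi_k}$ attains it for all $x$. Hence $\mathcal I_{\Pi,k}$ is convex in $\Pi$ and nondecreasing in $k$. It lies in $[c^4,c^{-3}]$, because $S_\eta(\psi^\circ;x)\ge c^4$ and $\mathcal I_\eta\le c^{-3}$.

Now hold the function $\psi(x',\cdot,\cdot)$ fixed, and replace $\eta(x',\cdot)$ by $\eta(x,\cdot)$. The integral in (8) changes by at most $C\int|\eta(x,\cdot)-\eta(x',\cdot)|\,d\mu$. Combining this with (9), and with concavity of (8) in $\psi$, gives

$$\|\mathcal I_{\Pi,k}-\bar{\mathcal I}_{\Pi,k}\|_1\le C\omega(K),\qquad S_\eta(\bar\psi;x)\ge\bar S_\eta(\psi;x)-C\Delta_\eta(x). \tag{10}$$

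### A.2 Proof of the Lower Bound (4)

Fix $\Pi$ and a small $\varepsilon>0$, and write $\mathcal I=\mathcal I_{\Pi,n-1}$. Let $b$ be the Fejér mean of order $R$ of the cosine series of $\mathcal I^{-1/2}$. Fejér means preserve bounds, contract $L_1$, and converge on step functions. By (10), we can therefore choose $R$, depending only on $c,\omega,\varepsilon$, so that

$$C^{-1}\le b\le C,\qquad\|b^2\mathcal I-1\|_1\le\varepsilon.$$

Put $d_b=\int b^2$. Then $d_b\ge\int1/\mathcal I-C\varepsilon$, and $\|b\varphi_j\|^2=d_b$ for $j>R$.

**The prior.** Let $N=(1-\varepsilon)N(d_b)$. For $\varepsilon N\le j<N$, put

$$s_j^2=(N/j)^\alpha-1,\qquad u_j=n^{-1/2}s_jb\varphi_j.$$

Let the $\zeta_j$ be independent of each other and of $\eta\sim\Pi$. Give them a common smooth, compactly supported density with mean zero, variance one and Fisher information at most $1+\varepsilon$. Set $m=\sum_{j<M_n}\theta_{0j}\varphi_j+u$, where $u=\sum\zeta_ju_j$.

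We claim that $m\in\mathcal F$ with probability $1-o(1)$. The frequencies of $u_j$ lie within $R$ of $j$, so they exceed $M_n$. The Sobolev sum of $u$ has mean

$$(1+o(1))\frac{d_b}{n}\sum(\pi j)^{2\alpha}s_j^2\le(1+o(1))(1-\varepsilon)^{2\alpha+1}Q.$$

This sum is a quadratic form in $\zeta$ with bandwidth $2R$ and entries $O(1/N)$, so its variance is $O(1/N)$. The polynomial $u$ has degree at most $N+R$, so its supremum is at most twice its maximum over a grid of $O(N)$ points. Hoeffding's inequality gives $\sup|u|=O_P(\sqrt{N\ln n/n})=o_P(\rho_n)$. This proves the claim.

Since $\|u\|^2=O(N/n)$ surely, we may project any estimator onto a ball of radius $O(\sqrt{N/n})$ containing the support of the prior. The event $m\notin\mathcal F$ then contributes $o(N/n)$. It remains to bound the Bayes risk.

**The information.** Let $\Lambda_j$ be the derivative in $\zeta_j$ of the log joint density of $\zeta$ and the data, with $\eta$ integrated out. It is the sum of a prior term and the conditionally centered term

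$$\sum_lA_lu_j(X_l)\,\xi_l\,\mathbb E\{\tau_\eta(X_l,\mathbf Z_l)\,|\,\text{noise sample}\}.$$

The conditional expectations depend on the $\xi_l$ only through their absolute values, and the signs are independent and symmetric. So products of terms with different $l$ have mean zero. The covariance of the data terms for $j$ and $j'$ is therefore $n\int u_ju_{j'}\mathcal I$.

**The Bayes risk.** Put

$$v_j=\frac{s_j}{1+s_j^2},\qquad N_*=\sum\frac{s_j^2}{1+s_j^2},\qquad\Xi=b\sum v_j\Lambda_j\varphi_j.$$

Integration by parts in $\zeta_j$ gives $\mathbb E\{(\hat m-m)\Lambda_j\}=u_j$. Hence $\mathbb E\langle\hat m-m,\Xi\rangle=n^{-1/2}d_bN_*$. Also

$$\mathbb E\|\Xi\|^2\le(1+\varepsilon)d_b\sum v_j^2+\int_0^1b^2(x)\mathcal I(x)\Big\|b\sum v_js_j\varphi_j(x)\varphi_j\Big\|^2dx.$$

The squared norm in the integrand is at most $C\sum v_j^2s_j^2$, and its integral over $x$ equals $d_b\sum v_j^2s_j^2$. Therefore $\mathbb E\|\Xi\|^2\le(1+C\varepsilon)d_bN_*$. By the Cauchy–Schwarz inequality,

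$$\mathbb E\|\hat m-m\|^2\ge(1-C\varepsilon)\,d_bN_*/n.$$

For large $n$ we have $N_*\ge[\alpha/(\alpha+1)-2\varepsilon]N$. All estimates are uniform in $\Pi$. Apply (7), take the supremum over $\Pi$, use $d_{n-1}\ge d_n$, and let $\varepsilon\to0$. ∎

### A.3 The Cell Estimates

In this subsection $m$ equals a constant $m_t$ on each bin $t$. Then $r_l=\xi_l-\bar\xi$, where $\bar\xi$ is the mean noise in the cell. Put $e_{ti}=\sqrt\nu(\hat Y_{ti}-m_t)$, with $e_{ti}=0$ for an empty cell. These errors do not depend on $m$. Define

$$V=\frac1{KT}\sum_{t,i}e_{ti}^2,\qquad S^*(x)=\max_{\psi\in\mathcal L}\bar S_\eta(\psi;x),\qquad d(\mathcal L,\eta)=\int_0^1\frac{dx}{S^*(x)}.$$

Note that $c^4\le S^*\le c^{-3}$. Call an event *overwhelming* if its complement has probability $O(n^{-a})$ for every $a$.

**Lemma A.1.** *Let Assumptions 2.1–2.3 hold.*

*(a) The array $(e_{ti})$ has the law of $(|e_{ti}|)$ multiplied by independent random signs.*

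*(b) If $K\le\frac12\ln n$, it is overwhelming that no cell is empty and $\max|e_{ti}|\le\ln n$.*

*(c) For fixed $K$,*

$$\mathbb EV\le\mathbb E\,d(\mathcal L_1,\eta)+C\big(K^{-1}+\sqrt{\omega(K)}\big)+o(1),$$

*where the $o(1)$ term depends only on $c$, $K$ and $(a_n)$.*

*Proof.* (a) Change the sign of all $\xi_l$ in one cell. This preserves the law of the data and every $|r_l|$. It also preserves every selected score, because $2\psi'-\psi^2$ is even. So it changes the sign of that cell's error and of no other.

(b) Cell sizes are binomial with mean between $c^2\nu$ and $\nu/c$, and $\nu\ge\ln^2n$. Hence it is overwhelming that all cell sizes exceed $c^2\nu/2$. Given such a design, $H=\sqrt\nu\,\bar\xi$ is centered normal with bounded variance, and $|e_{ti}|\le|H|+K$. A union bound finishes the proof.

(c) Put $H=0$ for an empty cell. The binomial law gives $\mathbb EH^4\le C$. It also gives $\mathbb E\sum_lA_l\bar\xi^2\le Cn/\nu$, where $\bar\xi$ refers to the cell of observation $l$. By the Cauchy–Schwarz inequality,

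$$\mathbb E\sum_lA_l|\bar\xi|\,(1+|\xi_l|^3+|\bar\xi|^3)\le Cn/\ln n. \tag{11}$$

The derivative of $2\psi'-\psi^2$ is $O(1+|y|^3)$. So replacing $r_l$ by $\xi_l$ in Step 3 changes all criteria by $o_P(n)$, uniformly in $\psi$. After this replacement the summands are independent, bounded by $C(1+\xi_l^2)$, and independent of the list. Bernstein's inequality and a union bound over $e^{o(n)}$ scores show that the chosen score satisfies

$$\bar S_\eta(\psi;x)\ge S^*(x)-o_P(1). \tag{12}$$

Now fix a cell $(t,i)$, and condition on $\psi_i$, which is independent of fold $i$. Let $a$ and $b$ be the averages over the bin of $\iint\psi_i'p_\eta$ and $\iint\psi_i^2p_\eta$. The variable $U=\nu^{-1/2}\sum\psi_i(X_l,\mathbf Z_l,\xi_l)$ has mean zero and variance $b\le C$. Taylor's formula, Chebyshev's inequality and the bounds on scores give

$$\nu^{-1/2}\sum\psi_i(X_l,\mathbf Z_l,r_l)=U-aH+o_P(1),\qquad\nu^{-1}\sum\psi_i'(X_l,\mathbf Z_l,r_l)=a+o_P(1),$$

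uniformly over scores, cells and $\eta$. Clipping is bounded and Lipschitz, so

$$e_{ti}=H+\mathrm{clip}_K\Big(\frac{U-aH}{\max(a,c^4/8)}\Big)+o(1)\quad\text{in }L_2.$$

In particular $\mathbb Ee_{ti}^2\le C+o(1)$ for every cell.

Suppose that $2a-b\ge c^4/2$. Then $a\ge c^4/4$, and the leading term is $H+\mathrm{clip}_K(U/a-H)$. It lies between $H$ and $U/a$, and equals $U/a$ unless $|U/a-H|>K$. Thus

$$\mathbb Ee_{ti}^2\le\frac b{a^2}+(\mathbb EH^4)^{1/2}\,\mathbb P(|U/a-H|>K)^{1/2}+o(1)\le\frac1{2a-b}+\frac CK+o(1).$$

Finally, $2a-b$ is the bin average of $S_\eta(\psi_i;\cdot)$. The bin average of $\Delta_\eta$ exceeds $\sqrt{\omega(K)}$ on at most a fraction $\sqrt{\omega(K)}$ of the bins. On the other bins, (10) and (12) give

$$2a-b\ge S^*-C\sqrt{\omega(K)}-o_P(1).$$

Averaging over cells proves (c) when $\omega(K)$ is small. Otherwise (c) follows from $\mathbb EV\le C+o(1)$. ∎

### A.4 Blockwise Shrinkage

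**Lemma A.2.** *Let Assumptions 2.1–2.3 hold and let $K\le\frac12\ln n$. Suppose that the variable $V$ of Section A.3 satisfies $\mathbb EV\le d+o(1)$, where $d\in[c^3,c^{-4}]$. Then, uniformly in $\eta$ and $d$,*

$$\sup_{m\in\mathcal F}\mathrm{MISE}(\hat m,m)\le P(\alpha,Q)(d/n)^\gamma(1+o(1)).$$

*Proof.* Constants here may depend on $\alpha,Q,\|m_0\|$.

**Reduction to step functions.** Let $\tilde m$ be the bin average of $m$, with coefficients $\tilde\theta_j$. Apply Poincaré's inequality to the frequencies below $T$, and the Sobolev bound to the rest. This gives

$$\|m-\tilde m\|^2\le C\big[(M_n/T)^2+T^{-2\min(\alpha,1)}\big].$$

Since $T\ge n/\ln^3n$ and $\alpha>1/2$, we have $n\|m-\tilde m\|^2=O(n^{-a_0})$ for some $a_0>0$.

Also $\sup|m-\tilde m|\le C$. Indeed, the tail coefficients are absolutely summable, and the pivot part has derivative $O(M_n^{3/2})=O(T)$. The laws of the sample therefore satisfy

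$$\chi^2(\mathbb P_m,\mathbb P_{\tilde m})\le\exp(Cn\|m-\tilde m\|^2)-1=O(n^{-a_0}). \tag{13}$$

Define $e_{ti}$ and $V$ relative to $\tilde m$, and work first under $\mathbb P_{\tilde m}$.

**Concentration.** On the event in Lemma A.1(b), the error $\hat\theta_j-\tilde\theta_j$ equals

$$u_j=(K\sqrt\nu)^{-1}\sum_{t,i}e_{ti}\int_{\text{bin }t}\varphi_j.$$

Let $B$ be a block or the set $[j^*,2j^*)$, so that $|B|\ge\ln^8n$. Given $(|e_{ti}|)$, the vector $u_B$ is a linear map of independent signs. By the Cauchy–Schwarz inequality on each bin, this map has squared operator norm at most $\ln^2n/n$.

Let $x_t$ be the bin midpoints, and put $V_t=K^{-1}\sum_ie_{ti}^2\le\ln^2n$. The conditional variance of $u_j$ is

$$\frac{1+O(j^2/T^2)}{nT}\sum_tV_t\varphi_j^2(x_t).$$

For $j\ge1$ we have $\varphi_j^2=1+2^{-1/2}\varphi_{2j}$. The $\varphi_{2j}$ with $2j<T$ are orthonormal on the midpoints. By Bessel's inequality, the conditional mean of $\|u_B\|^2$ is $(|B|/n)(V+O(\ln^{-2}n))$.

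For a vector $s$ of independent signs, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\mathbb P(|s^\top\mathbf Ms-\operatorname{tr}\mathbf M|>t)\le2\exp\{-C^{-1}\min(t^2/\|\mathbf M\|_F^2,\ t/\|\mathbf M\|)\}.$$

Together with Hoeffding's inequality, it shows that with overwhelming probability, for all these $B$,

$$\big|\,\|u_B\|^2-|B|V/n\big|\le\delta_n|B|/n,\qquad|\langle\tilde\theta_B,u_B\rangle|\le\delta_n\|\tilde\theta_B\|\sqrt{|B|/n}. \tag{14}$$

Let $\mathcal E$ be the intersection of (14) with the event in Lemma A.1(b). Since $(n/j^*)\sum_{j\ge j^*}\tilde\theta_j^2$ is polynomially small, $|\hat V-V|\le2\delta_n$ on $\mathcal E$.

**The loss on $\mathcal E$.** Fix a block, and abbreviate

$$t=\|\tilde\theta_B\|^2,\quad z=\|u_B\|^2,\quad p=\langle\tilde\theta_B,u_B\rangle,\quad y=t+2p+z,\quad h=|B|(\hat V+4\delta_n)/n.$$

Then $\delta_n|B|/n\le h-z\le7\delta_n|B|/n$. The loss of $(1-s)\hat\theta_B$ is

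$$L(s)=z-2s(p+z)+s^2y=s^2t+(1-s)^2z-2s(1-s)p.$$

Our choice $\hat s=\min(1,h/y)$ minimizes $s^2y-2sh$ on $[0,1]$. Hence, for every $s\in[0,1]$,

$$L(\hat s)-L(s)\le2(\hat s-s)(h-z-p).$$

We have $\hat s\sqrt t\le\hat s\sqrt y+\sqrt z\le2\sqrt h$ and $2s|p|\le\delta_n(s^2t+|B|/n)$. Therefore

$$L(\hat s)\le(1+2\delta_n)s^2t+(1-s)^2|B|V/n+C\delta_n(1+V)|B|/n. \tag{15}$$

Also $y-h\le2t$ by (14). So the shrunken block has squared norm $(y-h)_+^2/y\le2t$, and

$$L(\hat s)\le6t. \tag{16}$$

Use (16) for the blocks that start above $n^{1/(2\alpha+1)}\sqrt{\ln n}$. Together with the frequencies from $j^*$ on, they contribute $o(n^{-\gamma})$.

Use (15) for the other blocks. Take $s=0$ if $B$ meets $[0,M_n)$. Otherwise take $s=\min\{1,(\min B/N)^\alpha\}$, where $N=N(d)$. Summing, and using $\|m-\tilde m\|^2=o(1/n)$, we obtain on $\mathcal E$

$$\|\hat m-m\|^2\le\frac Q{(\pi N)^{2\alpha}}+\frac{VN}n\int_0^1(1-u^\alpha)^2du+o(n^{-\gamma})(1+V).$$

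**Return to $\mathbb P_m$.** By (13), $\mathcal E$ is also overwhelming under $\mathbb P_m$. Since $V\le\ln^2n$ on $\mathcal E$, (13) gives $\mathbb E_m(V\mathbf 1_{\mathcal E})\le d+o(1)$. The final projection does not increase the loss, and bounds it by $4n^2$ outside $\mathcal E$. Averaging over the randomization does not increase the risk. Now apply (7). ∎

### A.5 Proof of the Upper Bound (5)

First let $\mathcal H$ be finite, and put $k=(K-2)n/K$. Consider the finitely many functions $\lambda$ that are constant on each of the $K$ intervals, with values in $K^{-1}\mathbb Z\cap[0,c^{-4}+1]$. For each $\lambda$, choose a prior $\Pi^\lambda$ that minimizes the continuous function

$$F_\lambda(\Pi)=\int\lambda^2\mathcal I_{\Pi,k}.$$

The list rule is as follows. For each $\lambda$, compute the posterior of $\Pi^\lambda$ from the $k$ training observations, with the residuals in place of the noise. Draw $\lceil\exp(n/\sqrt{\ln n})\rceil$ independent $M$-tuples, each consisting of $M$ independent draws from this posterior. For each tuple, add $\psi_\Gamma$ to the list, where $\Gamma$ is its empirical distribution. Also add $\psi^\circ$.

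**Lemma A.3.** *Let Assumptions 2.1, 2.2 and 2.4 hold, and let $m$ be constant on bins. There is $M=M(c,K)$ such that, for fixed $K$ and uniformly over finite $\mathcal H$ and $\eta\in\mathcal H$,*

$$\mathbb E_\eta\,d(\mathcal L,\eta)\le d_k(\mathcal H)+C/K+o(1).$$

*Proof.* Fix $\lambda$ and $\eta$. Write $\Pi=\Pi^\lambda$, $F=F_\lambda(\Pi)$ and $\Phi(\psi)=\int\lambda^2S_\eta(\psi;x)\,dx$. Note that $|\Phi|\le C$. By Assumption 2.4, the likelihood ratio of any two members at one noise observation lies between $\exp\{\pm C(1+\xi^2)\}$. In particular, posteriors are defined almost surely under every member.

*The Bayes score is good on average.* Let $\Pi^s=(1-s)\Pi+s\delta_\eta$. By minimality and (9),

$$F\le F_\lambda(\Pi^s)\le(1-s)F+s\,\mathbb E_\eta\Phi(\psi_{\Pi^s_k}).$$

Subtract $(1-s)F$, divide by $s$, and let $s\downarrow0$. Dominated convergence gives $\mathbb E_\eta\Phi(\psi_{\Pi_k})\ge F$.

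*A bounded number of draws suffices.* Let $\Gamma$ be the empirical distribution of $M$ draws from $\Pi_k$. The numerator and denominator of $g_\Gamma$ are averages of bounded independent terms, and $p_{\Pi_k}\ge C^{-1}e^{-Cy^2}$. Hence

$$\mathbb E|g_\Gamma-g_{\Pi_k}|\le C\min(1,\ e^{Cy^2}M^{-1/2}).$$

By (8), some $M=M(c,K)$ gives $\mathbb E_\eta\Phi(\psi_\Gamma)\ge F-1/K$.

Let $\Omega$ be the nonrandom set of $M$-tuples from the support of $\Pi$ for which $\Phi(\psi_\Gamma)\ge F-2/K$. Put $W=\ln\Pi_k^{\otimes M}(\Omega)\le0$. Since $\Phi$ is bounded, $\mathbb E_\eta e^W\ge2p$ for some $p=p(c,K)>0$. Thus $\Omega$ is nonempty and $\mathbb P_\eta(W\ge\ln p)\ge p$.

*Good tuples keep subexponential mass.* Replace one noise observation by an independent copy, with noise $\xi'$ in place of $\xi$. Every log posterior weight changes by at most $C(1+\xi^2+\xi'^2)$, so $W$ changes by at most $M$ times this amount. The Efron–Stein inequality gives $\operatorname{Var}W\le CM^2n$. Chebyshev's inequality then gives

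$$\mathbb EW\ge\ln p-CM\sqrt{n/p},\qquad\text{and so}\quad W=O_P(\sqrt n).$$

Using residuals in place of the noise changes $W$ by at most $CM\sum A_l|r_l^2-\xi_l^2|$. This is $O_P(n/\ln n)$ by (11). So each sampled tuple falls in $\Omega$ with conditional probability at least $\exp\{-O_P(n/\ln n)\}$. With probability tending to one, at least one of the tuples does, for every $\lambda$.

*Conclusion.* On this event, $\int\lambda^2S^*\ge F_\lambda(\Pi^\lambda)-2/K$ for all $\lambda$. Choose $\lambda$ within $1/K$ of $1/S^*$. For every $S>0$ we have $2\lambda-\lambda^2S=1/S-S(\lambda-1/S)^2$. Therefore

$$\int\frac1{S^*}\le\int(2\lambda-\lambda^2S^*)+\frac CK\le\int(2\lambda-\lambda^2\mathcal I_{\Pi^\lambda,k})+\frac CK\le d_k(\mathcal H)+\frac CK.$$

Outside this event, $d(\mathcal L,\eta)\le c^{-4}$. ∎

For this list, the remainders in Lemmas A.1(c) and A.3 depend only on $c$ and $K$. Choose $K_n\to\infty$, with $K_n\le\frac12\ln n$, so slowly that they still vanish. Put $k_n=(K_n-2)\lfloor n/K_n\rfloor$. Then $\mathbb EV\le d_{k_n}(\mathcal H)+o(1)$, and Lemma A.2 proves (5) uniformly over finite classes.

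Now let $\mathcal H$ be arbitrary, and fix $n$. The estimators built for its finite subsets $\mathcal H'$ form a net, directed by inclusion. This net is bounded in the Hilbert space of square integrable $L_2[0,1]$-valued statistics, under a probability measure that dominates all sampling laws. Let $\hat m$ be a weak cluster point; it does not depend on $\mathcal F$.

For each $(m,\eta)$, the MISE is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. Since $d_{k_n}(\mathcal H')\le d_{k_n}(\mathcal H)$, the estimator $\hat m$ satisfies (5). ∎

### A.6 Proofs of the Propositions

*Proof of Proposition 2.1.* (i) Let $\tilde\sigma\in\Sigma_n$ be closest to $\sigma$. By (8) and (10),

$$\|\bar S_\eta(y\tilde\sigma^{-2};\cdot)-\mathcal I_\eta\|_1\le C\|\tilde\sigma-\sigma\|_1+C\omega(K).$$

Since $S^*\ge c^4$, it follows that $d(\mathcal L,\eta)\le d(\eta)+C\omega(K)+o(1)$. Apply Lemmas A.1 and A.2, with $K\to\infty$ at a rate that depends only on $c$ and $(|\Sigma_n|)$.

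(ii) For some $a,\delta>0$, along a subsequence, $\mathcal H_n$ has at least $e^{an}$ members whose scales are pairwise $\delta$ apart in $L_1$. By (10), all the functions $\mathcal I_\eta$ lie in one totally bounded subset of $L_1$. So for any $\varepsilon>0$ and large $n$, at least $e^{an/2}$ of these members have their $\mathcal I_\eta$ within $\varepsilon$ of each other. Let $\Pi$ be uniform on them.

The Kullback–Leibler divergence per noise observation is at most $C$. For small $\kappa=\kappa(a,c)$ and $k=\lfloor\kappa n\rfloor$, Fano's inequality gives $\mathbb E\|\hat\tau-\tau_\eta\|_1\ge\delta/C$ for every estimate $\hat\tau$. Take $\hat\tau=\int_1^2g_{\Pi_k}\,dy$. Since $p_\eta\ge1/C$ for $y\in[1,2]$, (8) and (9) give

$$\int(\mathbb E\mathcal I_\eta-\mathcal I_{\Pi,k})\,dx=\mathbb E\iiint y^2(g_{\Pi_k}-\tau_\eta)^2p_\eta\ge\delta^2/C.$$

The integrand on the left is nonnegative. Hence $\int1/\mathcal I_{\Pi,k}\ge d(\eta)+\delta^2/C-C\varepsilon$ for every $\eta$ in the support of $\Pi$. Choose $\varepsilon$ small, and apply (4) to this support. ∎

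In Section 3 we have $\mathcal I_{\Pi,k}(x)=w(x)J_{\Pi,k}$, where $J_{\Pi,k}$ does not depend on $x$. By Theorem 2.1, it suffices to show that $\inf_\Pi J_{\Pi,k}\to J$ whenever $k/n\to1$.

*Proof of Proposition 3.1.* By convexity and symmetry, the uniform prior minimizes $J_{\Pi,k}$. Its posterior is proportional to

$$L_j=\prod_{l:A_l=1}q_{s(Z_{lj})}(\xi_l)/q_G(\xi_l).$$

For the true index $j_*$ we have $\ln L_{j_*}=nw_0\iota+o_P(n)$. For every other index, $\mathbb EL_j=1$. If $\beta<w_0\iota$, then $\Pi_k(j_*)\to1$ in probability, and so $J_{\Pi,k}\to J_\infty$.

Suppose that $\beta>w_0\iota$. The average $L_0=D^{-1}\sum_{j=1}^DL_j$ is the density of the noise sample with respect to the law under which the $\xi_l$ are independent $q_G$ variables, independent of the covariates. Hence $\mathbb P(L_0\le1/n)\le1/n$. It follows that $\Pi_k(j_*)=L_{j_*}/(DL_0)\to0$ in probability, and

$$\mathbb E\sum_j\Pi_k(j)^2=\mathbb E\,\Pi_k(j_*)\to0.$$

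For a new uniform $\mathbf z$, the sum $\sum_j\Pi_k(j)q_{s(z_j)}(y)$ has conditional mean $q_G(y)$ and conditional variance at most $C\sum_j\Pi_k(j)^2$. The same variance bound holds for its derivative in $y$, whose conditional mean is $q_G'(y)$. Dominated convergence gives $J_{\Pi,k}\to J_0$. ∎

*Proof of Proposition 3.2.* Let $\Pi^\circ$ assign independent $G$-distributed values to the intervals. Its Bayes score at $z$ uses only the complete cases in the interval of $z$. Their number is binomial and converges in law to Poisson$(\kappa)$. Hence $J_{\Pi^\circ,k}\to J$.

Under a fixed $\eta$, the value of this score in (9) is $w(x)$ times the average, over the intervals, of a bounded function of the scale there. The frequency restriction makes this average $J+o(1)$, uniformly over $\mathcal H_n$. Thus $J_{\Pi,k}\ge J-o(1)$ for every prior on $\mathcal H_n$.

Conversely, $\Pi^\circ(\mathcal H_n)\to1$ by Chebyshev's inequality. By (9), $J_{\Pi,k}$ is Lipschitz in $\Pi$ for total variation. So $\Pi^\circ$ conditioned on $\mathcal H_n$ gives the value $J+o(1)$. ∎

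*Proof of Proposition 2.2.* We use Theorem 1.1 of Austin (2016). For every $\delta>0$ there is $p$, independent of the dimension, such that every function on a unit cube that is 1-Lipschitz for the maximum norm lies within $\delta$ in $L_1$ of its conditional expectation given some set of at most $p$ coordinates.

That conditional expectation is again bounded and 1-Lipschitz. By the Arzelà–Ascoli theorem,

$$\ln\mathcal N_n(2\delta)\le p\ln(D+2)+C_\delta,$$

so Proposition 2.1(i) applies when $\ln D=o(n)$.

Otherwise, pass to a subsequence on which $n^{-1}\ln D\to\beta>0$. Take $s(u)=1+au$, with $a>0$ so small that $s$ is admissible and $\iota<\beta$. For the scales $s(z_j)$, Proposition 3.1 gives the coefficient $1/J_0$. This is strictly larger than the dealer's coefficient $1/J_\infty$. ∎
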